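# Minimax rates for semidiscrete optimal transport with unknown costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidiscrete optimal transport when the $K$ cost functions are linear, unknown, and observed one at a time with noise. Zhu and Ryzhov showed that $\mathcal O(\sqrt N)$ incorrect selections suffice over $N$ periods, assuming two-sided bounds on the joint density of the costs and a minimum eigenvalue condition. We give an algorithm whose analysis replaces these conditions by a one-sided margin condition. It makes at most a constant times $\kappa\sqrt{N/\lambda}+(\kappa^2D_\lambda)^{1/3}N^{2/3}$ incorrect selections in expectation, simultaneously for all $\lambda\in(0,1]$. Here $\kappa$ is the margin constant, and $D_\lambda$ counts the eigenvalues below $\lambda$ in the design of the optimal policy. A matching lower bound gives the minimax rate in all parameters, up to universal constants.

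## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$, let $p_1,\dots,p_K>0$ sum to one, and let $c_1,\dots,c_K$ be cost functions, with $K\ge2$. Semidiscrete optimal transport asks for a random label $Y$, coupled with $X$, that solves
$$\inf\ \mathbb E\,c_Y(X)\quad\text{subject to}\quad P(Y=k)=p_k,\qquad k=1,\dots,K. \tag{1}$$
For example, $X$ may describe a user, $Y$ an advertiser, and $p_k$ the share of traffic promised to advertiser $k$. Under mild conditions, the solution is a policy $\pi^*$ that selects the smallest of the adjusted costs $c_k(X)-g_k^*$, where $g^*$ is a vector of dual prices.

Zhu and Ryzhov (2023) introduced the version of (1) in which the law of $X$ and the costs $c_k(x)=\beta_k^\top x$ are unknown. In each period one sees a sample of $X$, selects an alternative, and observes a noisy value of its cost. A selection is incorrect if it differs from $\pi^*(X)$. Their main results (Theorems 3.2–3.3 and Corollary 3.1) give squared errors $\mathcal O(1/N)$ for $\beta$ and $g^*$, a probability of incorrect selection $\mathcal O(N^{-1/2})$, and $\mathcal O(\sqrt N)$ incorrect selections in total.

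These results have three requirements beyond boundedness and sub-Gaussian noise. First, the vector of adjusted costs must have a bounded density on $\mathbb R^K$ that is also bounded below near the origin. This forces $K\le d$ and makes all $K$ decision regions meet. Second, the second moment matrix of $X$ must be nonsingular on every decision region. Third, a stepsize parameter must exceed an instance-dependent threshold. The constants in the rates are not explicit. We remove all three requirements and determine the best possible rate without them.

### 1.1 Stability without strong concavity

With known costs, the rate $N^{-1/2}$ is minimax for estimating the transport map (Pooladian et al., 2023), and stochastic gradient descent attains it (Genans et al., 2025). Like Zhu and Ryzhov (2023), these papers impose density or connectivity conditions that give the dual objective curvature near $g^*$.

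Our analysis of incorrect selections never bounds the error in the prices. It starts from the exchange graph of Bansil and Kitagawa (2020), which records the mass moved between decision regions. They showed that this graph is acyclic when only the targets $p$ change, and deduced stability of the regions. Errors in the costs create cycles. However, prices cancel along cycles, so the mass on the cycles can be controlled through its excess cost. This last step follows the usual use of a margin condition in classification and bandits (Tsybakov, 2004; Rigollet and Zeevi, 2010). Li and Nochetto (2020) similarly use excess cost to control transport plans in a smooth setting.

### 1.2 Main contribution: the minimax number of incorrect selections

We show that the minimax expected number of incorrect selections has order
$$\min\Big\{N,\ \ (\kappa^2Kd)^{1/3}N^{2/3},\ \ \kappa\sqrt{N/\lambda}+(\kappa^2D)^{1/3}N^{2/3}\Big\}, \tag{2}$$
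when at most $D$ eigenvalues of the regional second moment matrices lie below $\lambda$. The upper bound holds for all parameter values, and the range of the lower bound is given in Theorem 3.3. Thus the density lower bound is unnecessary for the $\sqrt N$ rate, while a single poorly covered direction can change the rate to $N^{2/3}$. Our algorithm knows neither $\lambda$ nor $D$.

We know of no earlier sharp bound of this kind for (1). Work on bandit feedback with transport or capacity constraints bounds regret (Croissant, 2025; Wu et al., 2026; Xu, 2026). Without constraints, Goldenshluger and Zeevi (2009) obtained rates for incorrect selections in a one-armed problem. Goldenshluger and Zeevi (2013) and Papini et al. (2021) studied regret under margin and eigenvalue conditions.

Our algorithm is semi-myopic, and explores only when the current sample has high leverage. This trigger comes from selective sampling (Cesa-Bianchi et al., 2009). As in Auer (2002) and Zanette et al. (2021), the design does not depend on the responses used for estimation. The standard log-determinant argument (Abbasi-Yadkori et al., 2011) would lose a logarithmic factor. We avoid that loss with a recursion over dyadic blocks, which uses the independence of the samples. Within each block we count only the small eigenvalues, in the spirit of the effective dimension of Valko et al. (2014).

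### 1.3 Organization of the paper

Section 2 defines the model, and Section 3 states the algorithm and results. Sections 4 and 5 analyze stability and learning, respectively. Section 6 proves the lower bound, and Section 7 concludes. The appendices cover generalized linear models and the deferred proofs.

## 2 Semidiscrete optimal transport: preliminaries

We suppose throughout that there is $g^*\in\mathbb R^K$, normalized by $g_1^*=0$, such that
$$\pi^*(x)=\arg\min_k\,\{c_k(x)-g_k^*\}\quad\text{satisfies}\quad P(\pi^*(X)=k)=p_k\ \text{ for all }k.$$
Kantorovich duality provides such a vector whenever the pairwise cost differences have densities (Zhu and Ryzhov, 2023, Section 2). Define the gaps
$$Z_k(x)=c_k(x)-g_k^*-\min_j\{c_j(x)-g_j^*\}\ge0.$$
Any feasible $Y$ has $\mathbb E c_Y(X)-\mathbb E c_{\pi^*(X)}(X)=\mathbb E Z_Y(X)$, so $\pi^*$ solves (1).

Let $(X^t,\varepsilon^t)$, $t\ge1$, be i.i.d. copies of $(X,\varepsilon)$, where $\varepsilon\in\mathbb R^K$. In period $t$, a policy sees $X^t$, selects $\pi^t$, and observes $W^t=\beta_{\pi^t}^\top X^t+\varepsilon^t_{\pi^t}$. Its performance is
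$$M_N=\mathbb E\sum_{t=1}^N 1_{\{\pi^t\ne\pi^*(X^t)\}}.$$

Let $\Sigma_k=\mathbb E\big(XX^\top1_{\{\pi^*(X)=k\}}\big)$. We write $D_\lambda$ for the total number of eigenvalues of $\Sigma_1,\dots,\Sigma_K$ that are smaller than $\lambda$, counted with multiplicity. Thus $0\le D_\lambda\le Kd$. Vector norms are Euclidean.

## 3 Algorithm and main results

### 3.1 Semi-myopic learning: upper bounds

**Assumption 3.1.** *There exists $\kappa\ge1$ such that:*

*i) $\|X\|\le1$, and for every $k$, $\|\beta_k\|\le1$ and $\mathbb E(e^{s\varepsilon_k}\mid X)\le e^{s^2/2}$ for all $s\in\mathbb R$.*

*ii) For all $z>0$, $\ \sum_k P\big(\pi^*(X)\ne k,\ Z_k(X)\le z\big)\le\kappa z$.*

Part (i) is a normalization, obtained by rescaling bounded covariates and sub-Gaussian observations. Part (ii) holds whenever the pairwise cost differences have bounded densities. By their Lemma 3.1(i), the assumptions of Zhu and Ryzhov (2023) therefore imply ours after rescaling. Their eigenvalue condition says that $D_\lambda=0$ for some $\lambda>0$.

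Every decision region is nonempty, so $|g_j^*-g_k^*|\le2$ and $Z_k\le4$. Taking $z=4$ gives $K-1\le4\kappa$. We also have $\sum_k\operatorname{tr}\Sigma_k\le1$. Consequently,
$$K\le5\kappa,\qquad Kd-D_\lambda\le1/\lambda. \tag{3}$$

The algorithm runs in epochs $m=0,1,\dots$. In each period it draws an independent $\xi^t$, uniform on $[0,1]^K$, to break ties. During epoch $m$, the *plug-in decision* is $\hat\pi^t=\hat\pi_m(X^t,\xi^t)$, where
$$\hat\pi_m(x,\xi)=\arg\min_k\big\{\hat\beta_{m,k}^\top x+2^{-m}\xi_k-g_{m,k}\big\}.$$
Given the current design matrices $V_1,\dots,V_K$, the *leverage* of $x$ is
$$\ell(x)=\max_k\,x^\top V_k^{-1}x.$$
Any remaining ties are resolved by a fixed measurable rule.

---

**Algorithm 1.** Fix $\theta>0$, and set $\hat\beta_{0,k}=0$ and $g_0=0$. Epoch $m$ has $4n-1$ periods, where $n=2^m$.

**Step 0.** Reset $V_k=I_d$ for all $k$. Whenever $k$ is selected in Steps 1–2, add $X^t(X^t)^\top$ to $V_k$.

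**Step 1** ($n$ periods). Select $\hat\pi^t$. At the end of this step, let $\nu(y)$ be the total number of eigenvalues of $V_1,\dots,V_K$ smaller than $y$. Choose $h\in\{1/n,2/n,4/n,\dots\}$ to minimize
$$\theta\sqrt h+\frac{\nu(4/h)}{nh}.$$

**Step 2** ($2n-1$ periods). Run blocks $i=0,\dots,m$, where block $i$ has $2^i$ periods and threshold $h_i=2^{m-i}h$. If $\ell(X^t)>h_i$, *explore* by selecting a $k$ that attains $\ell(X^t)$. Otherwise select $\hat\pi^t$. At the end, set
$$\hat\beta_{m+1,k}=V_k^{-1}\sum_t W^tX^t1_{\{\pi^t=k\}},$$
summing over Steps 1–2 of this epoch.

**Step 3** ($n$ periods). Select $\hat\pi^t$ and record $Y_k^t=\hat\beta_{m+1,k}^\top X^t+2^{-m-1}\xi_k^t$ for all $k$. At the end, let $g_{m+1}$ maximize, subject to $g_1=0$,
$$\frac1n\sum_t\min_k\{Y^t_k-g_k\}+p^\top g. \tag{4}$$

---

The choice of $h$ balances prediction error against the cost of exploring. Only $h\le4$ needs to be checked, since $\nu(1)=0$. Problem (4) is the dual of a finite transportation problem, so a maximizer exists. Define
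$$\rho_\lambda(N)=\frac{\kappa}{\sqrt{N\lambda}}+\Big(\frac{\kappa^2D_\lambda}{N}\Big)^{1/3}.$$

**Theorem 3.1.** *Let Assumption 3.1 hold, and run Algorithm 1 with any $\theta>0$. There is a constant $C$, depending only on $\theta/\kappa$, such that for all $N\ge1$ and $\lambda\in(0,1]$,*
$$P\big(\hat\pi^N\ne\pi^*(X^N)\big)\le C\rho_\lambda(N),\qquad M_N\le CN\rho_\lambda(N).$$

For $\theta=\kappa$, the constant is universal. In particular, it does not depend on $K$, $d$ or $p$.

To illustrate the scope, suppose the $\beta_k$ are distinct and $X$ has any bounded density on the unit ball. Then the margin condition holds and every $\Sigma_k$ is nonsingular. Hence $M_N=\mathcal O(\sqrt N)$, even if $K>d$ or the support is disconnected. The same is true for $X$ uniform on the sphere with $d\ge3$, a distribution that Zhu and Ryzhov (2023) test numerically but that violates their assumptions.

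We also recover their estimation rates. Identifying $g^*$ requires some contact between regions, and a connected pattern of contacts is enough.

**Assumption 3.2.** *There exist $\gamma>0$ and a connected graph on $\{1,\dots,K\}$ such that, for both orientations $(j,k)$ of every edge, $P(\pi^*(X)=j,\ Z_k(X)\le z)\ge\gamma z$ for all $z\in(0,1]$.*

A joint density of the adjusted costs that is bounded below on a cube around the origin implies this for the complete graph. One integrates over a slab of width $z$ for small $z$, and uses monotonicity for larger $z$.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose $D_\lambda=0$, and let $m$ be the epoch containing period $N$. Then*
$$\mathbb E\sum_k\|\hat\beta_{m,k}-\beta_k\|^2\le\frac{C\kappa^2}{\lambda^3N}.$$
*If Assumption 3.2 also holds, then*
$$\mathbb E\|g_m-g^*\|^2\le\frac{CK^3\kappa^2}{N}\Big(\frac1{\lambda^3}+\frac1{\gamma^2\lambda}\Big).$$

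### 3.2 Minimax optimality: lower bounds

For fixed $K$ and $d$, let $\mathcal P(\kappa,\lambda,D)$ be the class of instances that satisfy Assumption 3.1 and $D_\lambda\le D$. Write $\Psi_N$ for the quantity in (2).

**Theorem 3.3.** *Let $d\ge2K$, $\kappa\ge\max\{32K,2\sqrt d\}$, $0<\lambda\le1/(128Kd)$ and $D\in\{0,\dots,Kd\}$. There are universal constants $c,C>0$ such that, for every $N\ge1$,*
$$c\,\Psi_N\le\inf_{\text{policies}}\ \sup_{\mathcal P(\kappa,\lambda,D)}M_N\le C\,\Psi_N.$$
*Algorithm 1 with $\theta=\kappa$ attains the upper bound. The lower bound holds even if $X$ has a known density, $g^*$ is known, and the noise is Gaussian.*

By (3), the restriction $\kappa\ge32K$ is within a constant factor of what Assumption 3.1 already forces. The same is true of the restriction on $\lambda$ when $D\le Kd/2$. For $D=0$, the theorem shows that the square-root regime begins only when $N$ is of order $\kappa^2/(\lambda^3K^2d^2)$.

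## 4 Stability: technical analysis

The following lemma uses no parametric structure and allows arbitrary prices. In it, $\xi$ is an auxiliary random variable independent of $X$.

**Lemma 4.1.** *Let Assumption 3.1(ii) hold. Take integrable functions $u_1,\dots,u_K$ of $(X,\xi)$ and any $g\in\mathbb R^K$. Put $I=\pi^*(X)$ and $J=\arg\min_k\{c_k(X)+u_k-g_k\}$, and define*
$$G=\mathbb E\max_{k\ne I}\big(2(u_I-u_k)-Z_k(X)\big)^+,\qquad T=\max_{A\subseteq\{1,\dots,K\}}\big|P(J\in A)-P(I\in A)\big|.$$
*Then $P(J\ne I)\le\sqrt{2\kappa G}+(K-1)T$.*

**Proof:** Give each directed edge $(j,k)$, $j\ne k$, the weight $w_{jk}=P(I=j,J=k)$. While there is a directed cycle of positive weights, subtract its smallest weight from each of its edges. Each subtraction removes an edge, so the process ends. We obtain $w=w^\circ+w'$, where both parts are nonnegative, $w^\circ$ has equal inflow and outflow at every vertex, and $w'$ is acyclic.

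Order the vertices so that all edges of $w'$ point forward, and let $A$ be a nonempty proper initial segment. No edge of $w'$ enters $A$. The $w'$-weight leaving $A$ is therefore the net outflow $P(I\in A)-P(J\in A)\le T$. Every edge leaves at least one of these $K-1$ segments, so $\sum w'_{jk}\le(K-1)T$.

Let $\omega=w^\circ_{IJ}/w_{IJ}$ on $\{I\ne J\}$ and $\omega=0$ otherwise. Then $0\le\omega\le1$ and $\mathbb E\omega=\sum w^\circ_{jk}$. By the balance of $w^\circ$, we have $\mathbb E\,\omega(v_J-v_I)=0$ for every $v\in\mathbb R^K$. With $v=g-g^*$, the definition of $J$ gives
$$Z_J\le u_I-u_J+v_J-v_I.$$
Hence $\mathbb E\omega Z_J\le\mathbb E\omega(u_I-u_J)$, and so
$$\mathbb E\omega Z_J\le\mathbb E\,\omega\big(2(u_I-u_J)-Z_J\big)\le G.$$
On the other hand, the margin condition gives
$$\mathbb E\omega Z_J=\int_0^\infty\mathbb E\big(\omega1_{\{Z_J>z\}}\big)dz\ge\int_0^\infty(\mathbb E\omega-\kappa z)^+dz=\frac{(\mathbb E\omega)^2}{2\kappa}.$$
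Thus $\mathbb E\omega\le\sqrt{2\kappa G}$. Adding the two parts proves the claim. □

Let $\mathcal F_m$ be the history before epoch $m$. From now on, $(X,\xi)$ denotes a fresh sample, independent of the run. Define
$$q_m=P\big(\hat\pi_m(X,\xi)\ne\pi^*(X)\mid\mathcal F_m\big).$$
We apply Lemma 4.1 conditionally on $\mathcal F_{m+1}$, with $g=g_{m+1}$ and
$$u_k=(\hat\beta_{m+1,k}-\beta_k)^\top X+2^{-m-1}\xi_k.$$
The resulting $G$ and $T$ are random, and
$$q_{m+1}^2\le4\kappa G+2K^2T^2. \tag{5}$$
The second term is handled by a standard uniform convergence argument, given in Appendix B.

**Lemma 4.2.** *With $n=2^m$, we have $\mathbb ET^2\le CK/n$ for a universal constant $C$.*

## 5 Semi-myopic learning: technical analysis

Let Assumption 3.1 hold. Fix an epoch $m$ and $\lambda\in(0,1]$, and put $n=2^m$. The symbol $\lesssim$ hides constants depending only on $\theta/\kappa$. For the threshold $h$ chosen in Step 1, let
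$$R=\nu(4/h),\qquad\Phi=\kappa\sqrt h+\frac R{nh}.$$
We write $\mathbb E_1$ for expectation given the history at the end of Step 1, and $\bar\ell$ for the leverage function at the end of Step 2. Since $V_k\succeq I_d$, all leverages are at most one.

### 5.1 Properties of the design

The first lemma bounds both the amount of exploration and the leverage left afterwards, with no logarithmic factor.

**Lemma 5.1.** *Under $\mathbb E_1$, the expected number of explorations in Step 2 is at most $20R/h$, and*
$$\mathbb E_1\big(\bar\ell(X)1_{\{\bar\ell(X)>h\}}\big)\le 10R/n.$$

**Proof:** If $R=0$, all leverages in Step 2 are at most $h/4$, and both quantities vanish. Suppose $R\ge1$.

Let $\ell_t$ be the leverage function just before period $t$, and $\ell^{(i)}$ the one at the start of block $i$, with $\ell^{(m+1)}=\bar\ell$. Let $E_i$ be the set of exploration periods in block $i$, and put
$$L_i=\sum_{t\in E_i}\ell_t(X^t),\qquad Q_i=\sum_{t\in E_i}\ell^{(i)}(X^t).$$
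By the exploration rule, $h_i|E_i|\le L_i$. Within block $i$, the sample $X^t$ is independent of $\ell_t$, and $\ell_t\ge\ell^{(i+1)}$ pointwise. Therefore
$$\mathbb E_1L_i\ge2^i\,\mathbb E_1\big(\ell^{(i+1)}(X)1_{\{\ell^{(i+1)}(X)>h_i\}}\big). \tag{6}$$
For $i\ge1$, split the terms of $Q_i$ at the level $h_{i-1}=2h_i$:
$$Q_i\le2h_i|E_i|+\sum_{t\in\text{block }i}\ell^{(i)}(X^t)1_{\{\ell^{(i)}(X^t)>h_{i-1}\}}.$$
The $2^i$ samples in the block are independent of $\ell^{(i)}$. Applying (6) to block $i-1$ gives
$$\mathbb E_1Q_i\le2\mathbb E_1L_i+2\mathbb E_1L_{i-1}. \tag{7}$$

We next bound $L_i$ in terms of $Q_i$. Let $U_k$ be the value of $V_k$ at the start of block $i$, and let $H_k=\sum_{t\in E_i}X^t(X^t)^\top1_{\{\pi^t=k\}}$. When $k$ is explored, $V_k$ dominates $U_k$ plus the earlier terms of $H_k$. The matrix determinant lemma and the inequality $\log(1+y)\ge y\log2$ on $[0,1]$ give
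$$L_i\log2\le\sum_k\log\frac{\det(U_k+H_k)}{\det U_k}\le\sum_{k,j}\log\Big(1+\frac{v_{kj}^\top H_kv_{kj}}{\mu_{kj}}\Big).$$
Here $(\mu_{kj},v_{kj})_j$ are orthonormal eigenpairs of $U_k$, and the last step is Hadamard's inequality.

The terms with $\mu_{kj}\ge4/h$ sum to at most $\frac h4\sum_k\operatorname{tr}H_k\le\frac h4|E_i|\le L_i/4$. There are at most $R$ other terms, because eigenvalues only increase after Step 1. The ratios inside all the logarithms sum to $\sum_k\operatorname{tr}(U_k^{-1}H_k)=Q_i$. By concavity, and since $\log2-\frac14>\frac25$,
$$\tfrac25L_i\le R\log(1+Q_i/R).$$
Set $y_i=\mathbb E_1L_i/R$. Then $y_0\le1$, and Jensen's inequality with (7) gives
$$\tfrac25y_i\le\log(1+2y_i+2y_{i-1}),\qquad i\ge1.$$
Since $\frac25y>\log(1+4y)$ for $y\ge10$, induction shows that $y_i\le10$ for all $i$.

The expected number of explorations is thus at most $\sum_i10R/h_i\le20R/h$. The second claim follows from (6) with $i=m$. □

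The next lemma controls the number of directions that Step 1 fails to cover. Its proof is in Appendix B.

**Lemma 5.2.** *Let $B$ be the number of incorrect selections in Step 1, and let $R_\lambda=\nu(n\lambda/4)$. Then*
$$R_\lambda\le D_\lambda+R'+\Big\lfloor\frac{4B}{n\lambda}\Big\rfloor$$
*for a nonnegative random variable $R'$ with $\mathbb ER'\le4/(n\lambda^2)$.*

We now bound the first term in (5).

**Lemma 5.3.** *We have $\kappa\,\mathbb EG\le e^{10}\,\mathbb E\Phi^2$.*

**Proof:** Let $\mathcal G$ be generated by $\mathcal F_m$ and the pairs $(X^t,\xi^t)$ of Steps 1–2. The selections in these steps do not use the responses of the current epoch, so they are $\mathcal G$-measurable. Given $\mathcal G$, the observed noise terms are therefore independent and sub-Gaussian with variance proxy one. Moreover,
$$\hat\beta_{m+1,k}-\beta_k=-V_k^{-1}\beta_k+V_k^{-1}\sum_t\varepsilon_k^tX^t1_{\{\pi^t=k\}}. \tag{8}$$
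Take the inner product with $x$. The first term is at most $\bar\ell(x)^{1/2}$ in absolute value. The second is sub-Gaussian with variance proxy $x^\top V_k^{-1}(V_k-I_d)V_k^{-1}x\le\bar\ell(x)$, independently over $k$.

Put $\tau=\sqrt h$, and note that $2^{-m-1}\le\tau$. For $j\ne k$, writing $\bar\ell=\bar\ell(X)$,
$$\mathbb E\big(e^{2(u_j-u_k)/\tau}\mid\mathcal G,X,\xi\big)\le\exp\Big(2+4\sqrt{\bar\ell/h}+4\bar\ell/h\Big)\le e^{10\max\{1,\bar\ell/h\}}. \tag{9}$$
Let $F(X)=\sum_{k\ne\pi^*(X)}e^{-Z_k(X)/\tau}$. For fixed $\tau$, the margin condition gives
$$\mathbb EF(X)\le\int_0^\infty\tau^{-1}e^{-z/\tau}\kappa z\,dz=\kappa\tau.$$
Use the inequality $\max_ka_k^+\le\tau\log(1+\sum_ke^{a_k/\tau})$, followed by Jensen's inequality and (9). Given $(\mathcal G,X,\xi)$, the maximum in the definition of $G$ then has expectation at most
$$\tau\log\big(1+e^{10\max\{1,\bar\ell/h\}}F(X)\big)\le\tau e^{10}F(X)+\frac{10\tau}{h}\,\bar\ell\,1_{\{\bar\ell>h\}}.$$
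For $\bar\ell\le h$ we used $\log(1+y)\le y$. For $\bar\ell>h$ we used $\log(1+e^aF)\le a+F$, valid for $a\ge0$. Lemma 5.1 now yields
$$\mathbb E_1G\le e^{10}\kappa\tau^2+100\,\tau\frac{R}{nh}\le e^{10}\tau\Phi.$$
The claim follows because $\kappa\tau\le\Phi$. □

### 5.2 Proof of Theorem 3.1

Write $\rho_m=\rho_\lambda(2^m)$ and $s=\kappa/\sqrt{n\lambda}\le\rho_m$. Let $h'$ be the smallest grid point that is at least
$$\max\big\{16/(n\lambda),\ (R_\lambda/(\kappa n))^{2/3}\big\}.$$
Then $h'$ is at most twice this maximum, and $\nu(4/h')\le R_\lambda$. Comparing $h$ with $h'$ in Step 1 gives
$$\Phi\lesssim\kappa\sqrt{h'}+\frac{R_\lambda}{nh'}\lesssim s+\Big(\frac{\kappa^2R_\lambda}n\Big)^{1/3}.$$
Given $\mathcal F_m$, the variable $B$ is binomial with parameters $n$ and $q_m$. By Lemma 5.2 and $\kappa\ge1$,
$$\frac{\kappa^2\,\mathbb ER_\lambda}n\le\rho_m^3+4s^4+4s^2\,\mathbb Eq_m.$$

Suppose first that $\rho_m\le1$. Jensen's inequality gives
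$$\mathbb E\Phi^2\lesssim\rho_m^2+\rho_m^{4/3}(\mathbb Eq_m^2)^{1/3}. \tag{10}$$
By (3),
$$\frac{K^3}n\le\frac{25\kappa^2(D_\lambda+1/\lambda)}n\le25(\rho_m^3+\rho_m^2)\le50\rho_m^2.$$
Combining these bounds with (5) and Lemmas 4.2 and 5.3, we obtain
$$\mathbb Eq_{m+1}^2\lesssim\rho_m^2+\rho_m^{4/3}(\mathbb Eq_m^2)^{1/3}.$$
This inequality also holds when $\rho_m>1$, since $q_{m+1}\le1$.

Let $z_m=\mathbb Eq_m^2/\rho_m^2$. We have $z_0\le1$ and $\rho_{m+1}^2\ge\rho_m^2/2$. Hence $z_{m+1}\le C_0(1+z_m^{1/3})$ for some $C_0\ge1$ depending only on $\theta/\kappa$. By induction, $z_m\le(2C_0)^{3/2}$, that is,
$$\mathbb Eq_m^2\lesssim\rho_m^2\qquad\text{for all }m. \tag{11}$$
If period $N$ lies in epoch $m$, then $N/8\le2^m\le N$. The first claim of the theorem follows from (11).

Every incorrect selection is an exploration or an incorrect plug-in decision. By Lemma 5.1, their expected number in epoch $m$ is at most $20n\,\mathbb E\Phi+4n\,\mathbb Eq_m$. If $\rho_m\le1$, this is $\lesssim n\rho_m$ by (10)–(11). If $\rho_m>1$, the trivial bound $4n$ suffices. Finally, $2^m\rho_m$ grows by a factor of at least $\sqrt2$ per epoch, so summing over epochs gives $M_N\lesssim N\rho_\lambda(N)$. □

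## 6 Minimax optimality: technical analysis

### 6.1 A family of hard instances

We use Assouad's method (Tsybakov, 2009, Chapter 2). A policy can gain information by selecting incorrectly on purpose, so its own error count must enter the information bound.

Assume the conditions of Theorem 3.3. Let $\lambda_0=1/(128Kd)$ and
$$\mathcal J=\{(k,j):k\text{ odd},\ k<K,\ K<j\le d\},\qquad|\mathcal J|=\lfloor K/2\rfloor(d-K)\ge Kd/6.$$

**Lemma 6.1.** *Fix an integer $1\le H\le|\mathcal J|$ and $\mu\in(0,\lambda_0]$. For every policy and every $N$, there is an instance satisfying Assumption 3.1, with $D_\mu=0$ and $D_{\lambda_0}\le H$, on which*
$$M_N\ge\frac{N\kappa a}{32},\qquad\text{where}\quad a=\min\Big\{\frac1\kappa,\ \Big(\frac H{2\kappa N}\Big)^{1/3},\ \frac1{4\sqrt{N\mu}}\Big\}.$$

**Proof:** *Construction.* Choose $\mathcal H\subseteq\mathcal J$ of size $H$, and let $e_1,\dots,e_d$ be the standard basis. For $\sigma\in\{-1,1\}^{\mathcal H}$, define
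$$\beta_k=-\tfrac12e_k+a\sum_{j:(k,j)\in\mathcal H}\sigma_{kj}e_j.$$
Since $a\sqrt d\le1/2$, we have $\|\beta_k\|^2\le1/2$. The noise is standard normal and independent of $X$.

Let $U$ be uniform on the ball of radius $1/8$, and put $\eta=\kappa a/8\le1/8$. Let $A_k$ be diagonal, with $j$th entry $\sqrt{\mu/\lambda_0}$ if $(k,j)\in\mathcal H$ and $1$ otherwise. Generate $X$ as follows.

- With probability $1-\eta$, choose $k$ uniformly and set $X=\frac12e_k+A_kU$. We call this an *interior* sample of type $k$.
- With probability $\eta$, choose $(k,j)\in\mathcal H$ and a sign $\zeta$ uniformly, and set $X=\frac12(e_k+e_{k+1}+\zeta e_j)+aU$. We call this a *boundary* sample of type $(k,j)$.

This law has a density, is supported in the unit ball, and does not depend on $\sigma$.

*Verification of the assumptions.* Take $g^*=0$. On an interior sample of type $k$, alternative $k$ is optimal and all other gaps are at least $\frac14-\frac{\sqrt2}8>\frac1{16}$.

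On a boundary sample of type $(k,j)$, the difference $c_k-c_{k+1}$ is within $\sqrt2a/8$ of $a\sigma_{kj}\zeta/2$. So $k$ is optimal if $\sigma_{kj}\zeta=-1$, and $k+1$ is optimal otherwise. The other member of the pair has gap at least $a/4$. All remaining gaps are at least $\frac14-a\ge\frac1{16}$.

By the symmetry of $\zeta$, the law of $\pi^*(X)$ does not depend on $\sigma$, and we take this law as $p$. The sum in Assumption 3.1(ii) is at most
$$\eta1_{\{z\ge a/4\}}+K1_{\{z\ge1/16\}}\le(\kappa/2+16K)z\le\kappa z.$$
Since $\mathbb EUU^\top=I_d/(64(d+2))$ and $d\ge4$, the interior samples give
$$\Sigma_k\succeq\frac{7A_k^2}{8K\cdot64(d+2)}\succeq\lambda_0A_k^2.$$
Thus $D_\mu=0$ and $D_{\lambda_0}\le H$. Also, for $(k,j)\in\mathcal H$,
$$\mathbb E\big(X_j^21_{\{\text{interior of type }k\}}\big)\le\frac{\mu/\lambda_0}{64Kd}=2\mu. \tag{12}$$

*Information bound.* Let $P_\sigma$ be the law of the first $N$ periods, and let $M_N(\sigma)$ be the corresponding performance. We may assume $M_N(\sigma)\le N\eta$ for all $\sigma$, since otherwise we are done. Let $\sigma^{kj}$ be $\sigma$ with coordinate $(k,j)$ flipped. The chain rule for relative entropy gives
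$$\mathrm{KL}(P_\sigma,P_{\sigma^{kj}})=2a^2\,\mathbb E_\sigma\sum_{t\le N}(X_j^t)^21_{\{\pi^t=k\}}.$$
Sum over $(k,j)\in\mathcal H$. Each incorrect period and each boundary period contributes at most $\|X^t\|^2\le1$ inside the expectation. The correct interior periods are controlled by (12). Therefore
$$\sum_{(k,j)\in\mathcal H}\mathrm{KL}(P_\sigma,P_{\sigma^{kj}})\le2a^2\big(M_N(\sigma)+N\eta+2NH\mu\big)\le4a^2N(\eta+H\mu)\le\frac H2,$$
by the choice of $a$. By Pinsker's and Jensen's inequalities, the total variation distances $\mathrm{TV}(P_\sigma,P_{\sigma^{kj}})$ average at most $1/2$ over $\mathcal H$.

*Testing.* On a boundary sample of type $(k,j)$, the correct selections under $\sigma$ and $\sigma^{kj}$ differ. The sample is independent of the past and has the same law under both. Conditionally on this type, the two error probabilities therefore sum to at least $1-\mathrm{TV}(P_\sigma,P_{\sigma^{kj}})$. Each type has probability $\eta/H$. Summing over periods and types, we find that the average of $M_N(\sigma)$ over $\sigma$ is at least $N\eta/4=N\kappa a/32$. □

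### 6.2 Proof of Theorem 3.3

Apply Lemma 6.1 with $H=|\mathcal J|$ and $\mu=\lambda$. The instances have $D_\lambda=0$, so the minimax value is at least a universal constant times
$$\min\big\{N,\ (\kappa^2Kd)^{1/3}N^{2/3},\ \kappa\sqrt{N/\lambda}\big\}.$$
If $D\ge1$, apply the lemma also with $H=\min\{D,|\mathcal J|\}\ge D/6$ and $\mu=\min\{\lambda_0,1/N\}$. These instances have $D_\lambda\le D$, and give a universal constant times
$$\min\big\{N,\ (\kappa^2D)^{1/3}N^{2/3}\big\}.$$
The sum of the two displayed quantities is at least $\Psi_N$, which proves the lower bound.

For the upper bound, the first term in (2) is trivial and the third is Theorem 3.1. For the second, apply Theorem 3.1 with $\lambda=1$. We have $D_1\le Kd$, and $\kappa/\sqrt N\le(\kappa^2Kd/N)^{1/3}$ whenever the latter is at most one. □

## 7 Conclusion

The difficulty of learning a semidiscrete transport policy is governed by the margin constant and the spectrum of the optimal policy's design. Curvature of the dual is not needed. Since the lower bound holds with known prices, having to learn them changes the minimax value by at most a constant factor.

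These guarantees concern a different algorithm from that of Zhu and Ryzhov (2023). It stores samples and solves $\mathcal O(\log N)$ transportation problems, and we do not know whether stochastic approximation can match it. Two other questions remain open. One is whether the sharp dependence on $\kappa$ is attainable without knowing its order of magnitude. The other is the sharp rate outside the parameter range of Theorem 3.3.

## Appendix A: extension to GLMs

Let $c_k(x)=\chi(\beta_k^\top x)$, where the known link $\chi$ is $a_1$-Lipschitz on $[-1,1]$ and $a_1\ge1$. Let $W_k$ be the response of alternative $k$, with $(X,W_1,\dots,W_K)$ i.i.d. across periods. Following Zhu and Ryzhov (2023), take a loss $\mathcal L(w,y)$ with $\partial_y^2\mathcal L\ge a_2>0$ for $|y|\le1$. Impose Assumption 3.1 with $\varepsilon_k=\partial_y\mathcal L(W_k,\beta_k^\top X)$. Logistic regression is an example.

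In Algorithm 1, replace each prediction $\hat\beta^\top x$ by $\chi(\hat\beta^\top x)$, and use
$$\hat\beta_{m+1,k}=\arg\min_{\|b\|\le1}\ \sum_t\mathcal L(W^t,b^\top X^t)1_{\{\pi^t=k\}}+\frac{a_2}2\|b\|^2.$$

**Proposition A.1.** *Theorem 3.1 holds in this setting with $\kappa$ replaced by $\kappa'=\kappa\sqrt d$ in the bounds, and with $C$ depending only on $a_1$, $a_2$ and $\theta/\kappa'$.*

**Proof:** Put $\Delta_k=\hat\beta_{m+1,k}-\beta_k$ and $v_k=\sum_t\varepsilon^t_kX^t1_{\{\pi^t=k\}}$. Comparing the objective at the minimizer and at $\beta_k$, Taylor's theorem gives
$$\tfrac{a_2}2\Delta_k^\top V_k\Delta_k\le-v_k^\top\Delta_k-a_2\beta_k^\top\Delta_k.$$
Hence $\|V_k^{1/2}\Delta_k\|\le2+2\|V_k^{-1/2}v_k\|/a_2$.

Given $\mathcal G$, each coordinate $y$ of $V_k^{-1/2}v_k$ is sub-Gaussian with variance proxy one, so $\mathbb E(e^{y^2/4}\mid\mathcal G)\le\sqrt2$. By convexity, the same bound holds for $\exp(\|V_k^{-1/2}v_k\|^2/(4d))$. Using $sy\le ds^2+y^2/(4d)$, we obtain, for $s\ge0$,
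$$\mathbb E\big(e^{s\|V_k^{1/2}\Delta_k\|}\mid\mathcal G\big)\le\sqrt2\exp\big(2s+4ds^2/a_2^2\big).$$
The prediction error at $x$ is at most $a_1\bar\ell(x)^{1/2}\|V_k^{1/2}\Delta_k\|$. So the final bound in (9) holds with $\tau=\sqrt{dh}$, and with $10$ replaced by a constant depending on $a_1$ and $a_2$. The rest of the proof of Lemma 5.3 gives
$$\kappa\,\mathbb EG\le C\,\mathbb E\big(\kappa'\sqrt h+R/(nh)\big)^2.$$
Lemmas 4.1, 4.2, 5.1 and 5.2 do not use linearity, and (3) holds with $K\le5a_1\kappa$. Section 5.2 therefore applies with $\kappa'$ in place of $\kappa$. □

## Appendix B: proofs

### B.1 Proof of Lemma 4.2

Condition on the history at the end of Step 2. The vectors $Y^t$ of Step 3 are then i.i.d., and their law $Q$ has a density on $\mathbb R^K$. Let $Q_n$ be their empirical law. For a nonempty proper subset $A$ of $\{1,\dots,K\}$, define
$$\mathcal C_{g,A}=\Big\{y:\min_{k\in A}(y_k-g_k)<\min_{k\notin A}(y_k-g_k)\Big\}.$$
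The directional derivative of (4) in the direction $-1_A$ is $Q_n(\mathcal C_{g,A})-p(A)$, where $p(A)=\sum_{k\in A}p_k$. The objective is invariant under adding a constant to $g$, so the normalization does not restrict optimality. Thus
$$Q_n(\mathcal C_{g_{m+1},A})\le p(A). \tag{13}$$
Ties have $Q$-probability zero. Passing to complements removes the absolute value in $T$, and hence
$$T\le S:=\sup_{g,A}|Q(\mathcal C_{g,A})-Q_n(\mathcal C_{g,A})|.$$

We bound the VC dimension of these sets. Fix $v$ points and a pair $(g,A)$. Slightly lower the prices in $A$, and then perturb all prices generically by a smaller amount. Every point now has a unique minimizing label, and it lies in the original $\mathcal C_{g,A}$ exactly when that label is in $A$.

Such a labeling is the unique labeling of least total cost among those with the same label counts, because the price terms depend only on the counts. So it is determined by its counts. The number of subsets picked out is therefore at most
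$$2^K\binom{v+K-1}{K-1}\le\Big(\frac{2e(v+K)}K\Big)^K.$$
For $v=6K$ this is $(14e)^K<2^{6K}$, so the VC dimension is below $6K$.

For a class of VC dimension $v$, the expected uniform deviation is at most $C\sqrt{v/n}$ (Vershynin, 2018, Theorem 8.3.23). Hence $\mathbb ES\le C\sqrt{6K/n}$. Changing one sample changes $S$ by at most $1/n$, so the Efron–Stein inequality gives $\operatorname{Var}S\le1/n$. The lemma follows. □

### B.2 Proof of Lemma 5.2

All sums below are over Step 1. At its end, $V_k\succeq V_k^*-\Gamma_k$, where
$$V_k^*=\sum_tX^t(X^t)^\top1_{\{\pi^*(X^t)=k\}},\qquad\Gamma_k=\sum_tX^t(X^t)^\top1_{\{\pi^*(X^t)=k\ne\pi^t\}}.$$
Since $\sum_k\operatorname{tr}\Gamma_k\le B$, the matrices $\Gamma_k$ have at most $\lfloor4B/(n\lambda)\rfloor$ eigenvalues above $n\lambda/4$ in total.

Let $\mathcal E_k$ be spanned by the eigenvectors of $\Sigma_k$ with eigenvalue at least $\lambda$. Write $\Pi_k$ for the projection onto it and $d_k$ for its dimension. By (3), $\sum_kd_k\le1/\lambda$. Taking inverses on $\mathcal E_k$, define
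$$y_k^t=\Sigma_k^{-1/2}\Pi_kX^t1_{\{\pi^*(X^t)=k\}},\qquad O_k=\frac1n\sum_ty_k^t(y_k^t)^\top.$$
For fixed $k$, these vectors are i.i.d., have identity second moment on $\mathcal E_k$, and satisfy $\|y_k^t\|^2\le1/\lambda$. In Frobenius norm,
$$\mathbb E\|O_k-I_{\mathcal E_k}\|_F^2\le\frac{\mathbb E\|y_k^t\|^4}n\le\frac{d_k}{n\lambda}.$$
Let $R'$ be the total number of eigenvalues of the $O_k$ below $1/2$. Each contributes at least $1/4$ to the squared Frobenius norms, so $\mathbb ER'\le4/(n\lambda^2)$.

There are thus subspaces of $\mathbb R^d$, one for each $k$ and of total codimension $D_\lambda+R'$, on which
$$v^\top V_k^*v\ge\tfrac n2v^\top\Sigma_kv\ge\tfrac{n\lambda}2\|v\|^2.$$
Intersect each with the span of the eigenvectors of $\Gamma_k$ whose eigenvalues are at most $n\lambda/4$. On the intersection, $v^\top V_kv\ge\frac{n\lambda}4\|v\|^2$. The Courant–Fischer theorem gives the claim. □

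### B.3 Proof of Theorem 3.2

We bound the estimates produced by epoch $m$, which are used in epoch $m+1$. Sub-Gaussian noise with variance proxy one has mean zero and variance at most one. By (8),
$$\mathbb E\big(\|\hat\beta_{m+1,k}-\beta_k\|^2\mid\mathcal G\big)\le\operatorname{tr}V_k^{-2}+\operatorname{tr}\big(V_k^{-1}(V_k-I_d)V_k^{-1}\big)=\operatorname{tr}V_k^{-1}.$$
Since $D_\lambda=0$, (3) gives $Kd\le1/\lambda$. Therefore
$$\sum_k\operatorname{tr}V_k^{-1}\le\frac{4Kd}{n\lambda}+R_\lambda\le\frac4{n\lambda^2}+R_\lambda.$$
Apply Lemma 5.2 with $\lfloor y\rfloor\le y^2$ and $\mathbb EB^2\le n^2\mathbb Eq_m^2+n$. Together with (11), this gives
$$\mathbb ER_\lambda\le\frac{20}{n\lambda^2}+\frac{16\,\mathbb Eq_m^2}{\lambda^2}\lesssim\frac{\kappa^2}{n\lambda^3}.$$
Periods in epoch $m+1$ satisfy $N\le16n$, so the first claim follows for them. In epoch $0$ it holds because $N\le3$ and $\sum_k\|\beta_k\|^2\le K\le1/\lambda$.

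For the second claim, let $m$ be the epoch containing $N$. Put
$$\delta=g_m-g^*,\qquad\bar u=\max_k\|\hat\beta_{m,k}-\beta_k\|+2^{-m}.$$
Suppose $m\ge1$, and apply (13) in epoch $m-1$ to the complement of $\{j\}$. Since $p_j>0$, the label $j$ is a minimizer at some Step 3 sample. Hence $g_{m,k}-g_{m,j}\le2+2\bar u$ for all $k$. This also holds for $m=0$.

Fix an oriented edge $(j,k)$, and let $z=\delta_k-\delta_j-2\bar u$. The preceding bound gives $z\le4$. Suppose $z>0$. On the event $\{\pi^*(X)=j,\ Z_k(X)\le z/4\}$, the estimated adjusted cost of $k$ minus that of $j$ is at most $Z_k(X)-z<0$. The plug-in decision is therefore incorrect there, and Assumption 3.2 gives $q_m\ge\gamma z/4$. Using both orientations,
$$|\delta_k-\delta_j|\le2\bar u+4q_m/\gamma$$
along every edge. Since $\delta_1=0$ and the graph is connected, $\|\delta\|^2\le K^3(2\bar u+4q_m/\gamma)^2$. Taking expectations, and using the first claim, (11) and $2^{-m}\le8/N$, completes the proof. □
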